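\documentclass[12pt,leqno,letterpaper]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\section}[runin]{\bfseries}{\thesection.}{0.04in}{}[.]
\titleformat{\subsection}[runin]{\slshape}{\thesubsection.}{0.04in}{}[.]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SPH}{\mathrm{SPH}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\eJS}{\eta^{\mathrm{JS}}}
\newcommand{\hJS}{h^{\mathrm{JS}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Xf}{\mathcal{X}}

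\title{\Large\bf An elementary proof of the James-Stein theorem
for the first principal component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein explained his paradox with a right triangle. We show that
triangle geometry also suffices to prove Shkolnik's theorem on
James-Stein shrinkage of the first principal component, for both
the mean-squared error and the angle, with exact constants and
almost sure convergence. The proof uses no matrix perturbation
theory, no spectral gap and no prior result on sample
eigenvectors. We make explicit one hypothesis that the original
argument uses without listing it, and we show that the original
conclusions cannot hold without it.
\end{abstract}

\section{Introduction}\label{sec:intro}
In three or more dimensions, an observation $\eta=\theta+w$ with
standard Gaussian noise $w$ is an inadmissible estimate of
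$\theta$ \citep{stein}, and the shrinkage rule of \citet{james}
improves on it. Stein's first explanation was geometric. In high
dimension $w$ is nearly perpendicular to $\theta$, so $\eta$ is a
hypotenuse, and it pays to shorten it.\footnote{\citet{brown}
develop this picture in detail.}

The same remedy works for principal components. Let $Y$ be a
$p\times n$ data matrix with $p\ge n\ge2$. Let $\lambda$ be the
largest eigenvalue of $S=YY^\top/n$, and $h$ a corresponding unit
eigenvector. With $m(\cdot)$ and $s^2(\cdot)$ the mean and the
variance of the entries of a vector, the estimator of
\citet{shkolnik} is computed in two steps.
\begin{description}
\item[Step 1.] Put $\eta=\sqrt\lambda\,h$ and
\begin{equation}\label{c}
 \hat\nu^2=\frac{\tr(S)-\lambda}{p\,(n-1)},\qquad
 c=1-\frac{\hat\nu^2}{s^2(\eta)}.
\end{equation}
\item[Step 2.] Put $\eJS=m(\eta)+c\,(\eta-m(\eta))$ and
$\hJS=\eJS/|\eJS|$.
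\end{description}
The main result of that paper (its Theorems 3.1 and 3.2) concerns
a model with one spike, with $n$ fixed and $p\to\infty$. It gives
the exact factors by which shrinkage reduces the mean-squared
error and the angular error.\footnote{All our references to
\citet{shkolnik} are to the arXiv version of September 2021. We
have not compared the journal version.} The correction itself
originates in \citet{gps}. Later developments include \citet{gk},
\citet{gurdogan}, \citet{yoon} and, for $n$ proportional to $p$,
\citet{seong}.

The proofs known to us first establish the limiting eigenstructure
of the sample and then substitute it into each loss.
\citet{shkolnik} finds the limit of the dual matrix $Y^\top Y/p$,
applies Weyl's inequality to its eigenvalues and the Davis-Kahan
theorem to its leading eigenvector, verifies four limit
conditions, and evaluates the two losses separately. The
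derivation of the angle in \citet[Theorem 5]{yoon} is short
because it quotes two limit theorems for sample eigenvectors, one
of them from \citet{jung}. The recent analysis of the unshrunk
eigenvector by \citet{bernstein} also passes through the dual
matrix and its spectral gap.

Our proof rests on three elementary facts. First, $\eta$ is the
longest of the vectors $Yx/\sqrt n$ with $|x|=1$, and in the limit
all of these are equally far from the line through the spike. So
$\eta$ reaches as far along that line as any of them. This
replaces the perturbation theory. Second, Stewart's theorem on
triangles expresses one mean-squared error through the other, with
a remainder that involves only means and variances. Third, the
resulting lengths form a right triangle, which makes the angle
theorem a corollary of the mean-squared one. Section
\ref{sec:proofs} contains the whole argument.

Several ingredients are borrowed. Splitting $\eta$ into signal and
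noise is the idea of \citet{shkolnik}. The view of noise vectors
as orthogonal and of equal length is due to \citet{hall}. As we
recall it, \citet{gps} already maximize $|Yx|$ over the sphere, in
order to prove that the maximizers converge.
\citet[Proposition 7.1]{nakayama} applies Pythagoras' theorem to
$Yx$ for an oracle choice of $x$. Our last right angle is related
to the fact that $\hJS$ asymptotically points along a projection
of the population eigenvector \citep{gurdogan,yoon}.

The original statement needs one repair. Its proof uses the
asymptotic orthogonality of distinct noise vectors, which does not
follow from the listed assumptions, and without which both
theorems can fail. We list it as Assumption \ref{asm:orth}. This
costs no generality, since the conclusions of \citet{shkolnik}
imply it.

Section \ref{sec:model} sets up the model, Section \ref{sec:js}
states the theorems and Section \ref{sec:proofs} proves them.
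Appendix \ref{app} justifies the repair and is not needed for the
proofs. We write $\ip uv$ and $|u|$ for the Euclidean inner product
and length. A scalar added to a vector is added to each entry. For
$u\in\R^p$ let $\|u\|^2=|u|^2/p$, $m(u)=\sum_iu_i/p$ and
$s^2(u)=\|u-m(u)\|^2$, so that
\begin{equation}\label{split}
 \|u\|^2=m^2(u)+s^2(u).
\end{equation}
Limits are taken as $p\to\infty$ and are marked by the subscript
$\infty$.

\section{A spiked model with few observations}\label{sec:model}
For each $p$, let $y\in\R^p$ have mean zero and covariance
$\Gamma+\beta\beta^\top$, where $\Gamma$ is positive semidefinite.
The target of estimation is $b=\beta/|\beta|$. Projecting $y$ on
$\beta$ gives
\[
 y=\psi_p\,\beta+\epsilon,\qquad
 \psi_p=\ip\beta y/\ip\beta\beta,\qquad \ip\beta\epsilon=0 .
\]

\begin{assumption}\label{asm:beta}
For every $p$, we have $\Gamma\beta=0$ and $m(\beta)\ge0$.
\end{assumption}

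\begin{assumption}\label{asm:lim}
There are constants $\mu\ge0$ and $\sigma,\delta>0$ such that,
almost surely,
\textup{(i)} $m(\beta)\to\mu$ and $s^2(\beta)\to\sigma^2$;
\textup{(ii)} $\psi_p$ has a finite limit $\psi_\infty$;
\textup{(iii)} $m(\epsilon)\to0$;
\textup{(iv)} $\|\epsilon\|^2\to\delta^2$.
\end{assumption}

\begin{assumption}\label{asm:iid}
The number $n\ge2$ is fixed, and the columns $y_1,\dots,y_n$ of $Y$
are i.i.d.\ copies of $y$, viewed as a sequence indexed by $p$. If
$\mu>0$, the sign of $h$ is chosen so that $m(h)\ge0$.
\end{assumption}

These conditions follow from Assumptions 2.1--2.4 of
\citet{shkolnik}.\footnote{That paper expands
$\epsilon=\sum_i\phi_i\gamma^i$ in orthonormal eigenvectors of
$\Gamma$ and sets $\varphi_i=p\,\phi_i\,m(\gamma^i)$. It assumes
that $m(\phi)$ and $m(\varphi)$ tend to $0$, and that $s^2(\phi)$
and $\tr(\Gamma)/p$ tend to $\delta^2$. Parts (iii) and (iv) follow
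because $m(\epsilon)=m(\varphi)$ and
$\|\epsilon\|^2=m^2(\phi)+s^2(\phi)$.\label{ft:coord}}
Write $Y=\beta X^\top+\E$, where $X\in\R^n$ holds the copies of
$\psi_p$ and $\E$ has columns $\epsilon_1,\dots,\epsilon_n$.
Section 4.2 of that paper also uses the following property, which
it attributes to the strong law of large numbers.

\begin{assumption}\label{asm:orth}
For $j\ne k$, we have $\ip{\epsilon_j}{\epsilon_k}/p\to0$ almost
surely.
\end{assumption}

\begin{remark}
This is automatic when the sequence $y$ is jointly Gaussian, for
then $(\epsilon_j+\epsilon_k)/\sqrt2$ is a copy of $\epsilon$ and
obeys (iv). In general it must be assumed (Appendix \ref{app}).
\end{remark}

Let $\Xf=\lim X$, $\chi_n=|\Xf|/\sqrt n$ and $\theta=\chi_n\beta$.
The sizes of the noise, the centered signal and the full signal are
\[
 \nu=\delta/\sqrt n,\qquad
 \xi=\chi_n\sigma=\lim s(\theta),\qquad
 \tau=\chi_n\sqrt{\mu^2+\sigma^2}=\lim\|\theta\| .
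\]
Following \citet{shkolnik}, put $\SNR=\xi/\nu$ and
$r_\infty=\sigma/\sqrt{\mu^2+\sigma^2}$. The two losses are
$\MSE_p(u\mid v)=\|u-v\|^2$ and $\SPH_p(u\mid v)$, the squared sine
of the angle between $u$ and $v$. Before shrinkage they behave as
follows.

\begin{proposition}\label{prop:raw}
Under Assumptions \ref{asm:beta}--\ref{asm:orth}, with probability
one,
\[
 \SPH_\infty(h\mid b)=\frac{\nu^2}{\tau^2+\nu^2}
 \qquad\text{and}\qquad
 \liminf_{p\to\infty}\MSE_p(\eta\mid\theta)\ge\nu^2 .
\]
Moreover, $\MSE_\infty(\eta\mid\theta)=\nu^2$ if $\mu>0$, or if
$\mu=0$ and the sign of $h$ is chosen so that $\ip hb\ge0$.
\end{proposition}

\section{Shrinkage of the sample eigenvector}\label{sec:js}
We state the two parts of Shkolnik's theorem and then describe the
picture behind our proof.

\subsection{The guarantees}
The factors of improvement are
\[
 c_\infty=\frac{\SNR^2}{1+\SNR^2}=\frac{\xi^2}{\xi^2+\nu^2},
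 \qquad
 d_\infty=c_\infty+\frac{r_\infty^2}{1+\SNR^2}
 =c_\infty+(1-c_\infty)\,r_\infty^2 .
\]
Evidently $c_\infty\in(0,1)$ exactly when $\chi_n>0$. Also
$d_\infty\in[c_\infty,1]$, with $d_\infty=1$ exactly when $\mu=0$.

\begin{theorem}\label{thm:mse}
Under Assumptions \ref{asm:beta}--\ref{asm:orth}, with probability
one, both $c$ and $\MSE_p(\eJS\mid\theta)/\MSE_p(\eta\mid\theta)$
converge to $c_\infty$. In particular,
\[
 \MSE_\infty(\eJS\mid\theta)=c_\infty\,\MSE_\infty(\eta\mid\theta)
\]
whenever the limit on the right exists, as it does in both cases
of Proposition \ref{prop:raw}.
\end{theorem}

\begin{theorem}\label{thm:sph}
Under Assumptions \ref{asm:beta}--\ref{asm:orth}, almost surely on
$\{\chi_n>0\}$,
\[
 \SPH_\infty(\eJS\mid\theta)=\SPH_\infty(\hJS\mid b)
 =d_\infty\,\SPH_\infty(h\mid b).
\]
\end{theorem}

\begin{remark}
The original statements presuppose $\chi_n>0$, since they assert
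$c_\infty>0$ and measure an angle to $\theta$. Theorem
\ref{thm:mse} covers $\chi_n=0$ as well, where the limiting dual
matrix has no spectral gap. We state it as a ratio because, for
$\mu=0$, the convention $m(h)\ge0$ does not control the sign of
$\ip hb$, and $\MSE_p(\eta\mid\theta)$ may then
oscillate.\footnote{If $\beta=(1,-1,1,-1,\dots)$ and
$m(\epsilon)=0$, then for even $p$ we have $m(h)=0$ and both signs
are allowed.} For $\mu=0$ the ratio converges under every choice
of signs.
\end{remark}

\subsection{A cylinder and two triangles}
Informally, the ellipsoid $\{Yx/\sqrt n:|x|=1\}$ lies in the limit
on a cylinder of radius $\nu$ about the line through $\beta$, and
its shadow on that line runs from $-\theta$ to $\theta$. The points
farthest from the origin therefore sit over $\pm\theta$. So
$0,\theta,\eta$ is Stein's triangle, with its right angle at
$\theta$. Shrinkage moves the right angle to the estimate, as the
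triangle $0,\theta,\eJS$ has hypotenuse $\theta$. In each triangle
the angular loss is the mean-squared loss divided by the squared
hypotenuse. This explains why
$d_\infty=c_\infty(\tau^2+\nu^2)/\tau^2$.

\section{Proofs of the theorems}\label{sec:proofs}
The argument has three parts.
\begin{enumerate}
\item[(1)] Pythagoras' theorem locates $\eta$ and gives the limit
of $c$.
\item[(2)] Stewart's theorem gives the mean-squared error.
\item[(3)] The converse of Pythagoras' theorem gives the angle.
\end{enumerate}
Fix an outcome at which the limits in Assumptions \ref{asm:lim}
and \ref{asm:orth} hold for all $n$ observations. Everything below
is deterministic, and $p$ is large.

\subsection{The longest combination of the observations}
For a unit vector $x\in\R^n$,
\begin{equation}\label{comb}
 \frac{Yx}{\sqrt n}=t\beta+w,\qquad\text{where}\quad
 t=\frac{\ip Xx}{\sqrt n},\quad
 w=\frac{\E x}{\sqrt n}\perp\beta .
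\end{equation}
The unit vector $x=Y^\top h/\sqrt{n\lambda}$ gives
$Yx/\sqrt n=\eta$. No unit vector gives anything longer, because
$\sqrt\lambda=|\eta|$ is the operator norm of $Y/\sqrt n$.

\begin{lemma}\label{lem:key}
The decomposition $\eta=t\beta+w$ satisfies $|t|\to\chi_n$,
$m(w)\to0$ and $\|w\|\to\nu$. Furthermore,
\begin{equation}\label{limits}
 m(\eta)\to\chi_n\mu,\qquad s^2(\eta)\to\xi^2+\nu^2,\qquad
 c\to c_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Since $n$ is fixed, uniformly over unit vectors $x$ in
\eqref{comb},
\[
 m(w)=\frac1{\sqrt n}\sum_kx_k\,m(\epsilon_k)\to0,\qquad
 \|w\|^2=\frac1n\sum_{j,k}x_jx_k
 \frac{\ip{\epsilon_j}{\epsilon_k}}{p}\to\nu^2 .
\]
Hence, again uniformly,
\begin{equation}\label{pyth}
 \|t\beta+w\|^2=t^2\|\beta\|^2+\nu^2+o(1).
\end{equation}
The maximum of $t^2$ over $x$ is $|X|^2/n\to\chi_n^2$, and
$\|\beta\|^2\to\mu^2+\sigma^2>0$. Maximizing \eqref{pyth} thus gives
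$\|\eta\|^2\to\tau^2+\nu^2$. Reading \eqref{pyth} at $\eta$ then
gives $t^2\to\chi_n^2$.

Next, $|m(\eta)|=|t\,m(\beta)+m(w)|\to\chi_n\mu$, and
$m(\eta)\ge0$ if $\mu>0$. So $m(\eta)\to\chi_n\mu$, and
$s^2(\eta)\to\xi^2+\nu^2$ by \eqref{split}. Finally,
\[
 \frac{\tr(S)}p
 =\frac1n\sum_k\big(X_k^2\|\beta\|^2+\|\epsilon_k\|^2\big)
 \to\tau^2+n\nu^2 .
\]
Subtracting $\lambda/p=\|\eta\|^2$ shows that $\hat\nu^2\to\nu^2$
in \eqref{c}, so $c\to1-\nu^2/(\xi^2+\nu^2)=c_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:raw}]
Since $w\perp\beta$,
\[
 \SPH_p(h\mid b)=\frac{\|w\|^2}{t^2\|\beta\|^2+\|w\|^2},\qquad
 \|\eta-\theta\|^2=(t-\chi_n)^2\|\beta\|^2+\|w\|^2 .
\]
The first two claims follow from the lemma, and the last needs
only $t\to\chi_n$. If $\mu>0$, this holds because
$t\,m(\beta)=m(\eta)-m(w)\to\chi_n\mu$. If $\ip hb\ge0$, it holds
because $t\ge0$.
\end{proof}

\subsection{The mean-squared error}
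For any vectors $u,v$ and any scalar $c$, expanding the squares
gives Stewart's identity,
\[
 \|cu-v\|^2=c\,\|u-v\|^2+(1-c)\big(\|v\|^2-c\,\|u\|^2\big).
\]

\begin{proof}[Proof of Theorem \ref{thm:mse}]
Take $u=\eta-m(\eta)$ and $v=\theta-m(\theta)$, and add
$(m(\eta)-m(\theta))^2$ to both sides. By \eqref{split},
\begin{equation}\label{stewart}
 \|\eJS-\theta\|^2=c\,\|\eta-\theta\|^2
 +(1-c)\Big[(m(\eta)-m(\theta))^2+s^2(\theta)-c\,s^2(\eta)\Big].
\end{equation}
By \eqref{limits}, $c\to c_\infty$ and the bracket tends to
$0+\xi^2-\xi^2=0$. Now divide by $\|\eta-\theta\|^2$, which stays
away from zero by Proposition \ref{prop:raw}.
\end{proof}

\subsection{The angle}
Replacing $h$ by $-h$ replaces $\eJS$ by $-\eJS$ and changes
neither angular loss. So if $\mu=0$ we may assume $\ip hb\ge0$.

\begin{proof}[Proof of Theorem \ref{thm:sph}]
By \eqref{limits}, Proposition \ref{prop:raw} and Theorem
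\ref{thm:mse}, the triangle $0,\eJS,\theta$ has squared sides
\begin{align*}
 \|\eJS\|^2=m^2(\eta)+c^2s^2(\eta)&\to\chi_n^2\mu^2+c_\infty\xi^2,\\
 \|\eJS-\theta\|^2&\to c_\infty\nu^2=(1-c_\infty)\,\xi^2,\\
 \|\theta\|^2&\to\tau^2=\chi_n^2\mu^2+\xi^2 .
\end{align*}
These limits are positive, and the first two add up to the third.
By the law of cosines the angles converge to those of a right
triangle with hypotenuse $\tau$, so
$\SPH_\infty(\eJS\mid\theta)=c_\infty\nu^2/\tau^2$. Normalizing
the vectors does not change the angle. Therefore
\[
 \frac{\SPH_\infty(\hJS\mid b)}{\SPH_\infty(h\mid b)}
 =c_\infty\,\frac{\tau^2+\nu^2}{\tau^2}
 =c_\infty+(1-c_\infty)\,\frac{\xi^2}{\tau^2}=d_\infty .\qedhere
\]
\end{proof}

\appendix
\section{Auxiliary results on the noise}\label{app}
We first show that Assumption \ref{asm:orth} cannot be dropped,
even when the eigenvalues of $\Gamma$ are bounded.

\begin{example}
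Let $n=2$ and $\beta=(2,0,2,0,\dots)$, so that $\mu=\sigma=1$. For
$p\ge3$, let $\gamma^1,\dots,\gamma^{p-2}$ be orthonormal and
orthogonal to both $\beta$ and $(1,\dots,1)$. Put
$y=\psi\beta+\epsilon$. Here $\psi$ is one fair random sign, and
$\epsilon$ is uniform on the points $\pm\sqrt p\,\gamma^i$,
independently for each $p$ and independently of $\psi$. Then
$\Gamma$ is $p/(p-2)$ times a projection of rank $p-2$. In the
notation of footnote \ref{ft:coord}, one $\phi_i$ equals
$\pm\sqrt p$, the others vanish, and $\varphi=0$. So all the
assumptions of \citet{shkolnik} hold, with $\delta=\chi_n=1$.

The events $\{X_1y_1=X_2y_2\}$ are independent across $p$ and have
probabilities $1/(2p-4)$. By the second Borel-Cantelli lemma,
infinitely many occur almost surely. For those $p$ we have
$S=y_1y_1^\top$, so $\hat\nu=0$, $c=1$ and $\eJS=\eta=\pm y_1$.
Along this subsequence both losses stay away from zero and are
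unchanged by shrinkage. Since $c_\infty<1$ and $d_\infty<1$, both
theorems fail.
\end{example}

The hypotheses of the next result are conclusions of Proposition
2.5 and Theorem 3.1 of \citet{shkolnik}. Thus Section
\ref{sec:proofs} covers every model in which those conclusions are
true.

\begin{proposition}
Let Assumptions \ref{asm:beta}--\ref{asm:iid} hold. Suppose that,
almost surely, $c\to c_\infty\in(0,1)$,
$\MSE_\infty(\eta\mid\theta)=\nu^2$ and
$\MSE_\infty(\eJS\mid\theta)=c_\infty\nu^2$. Then Assumption
\ref{asm:orth} holds.
\end{proposition}

\begin{proof}
Write $\eta=Yx/\sqrt n=t\beta+w$ with $x=Y^\top h/\sqrt{n\lambda}$.
Neither \eqref{stewart} nor the limit $m(w)\to0$ uses Assumption
\ref{asm:orth}. By hypothesis the bracket in \eqref{stewart} tends
to zero, so $\liminf s^2(\eta)\ge\xi^2/c_\infty=\xi^2+\nu^2$. On
the other hand,
\[
 s^2(\eta)=t^2\sigma^2+\|w\|^2+o(1),\qquad
 t^2\le|X|^2/n\to\chi_n^2,\qquad
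 \|w\|^2\le\|\eta-\theta\|^2\to\nu^2 .
\]
Hence $t^2\to\chi_n^2$ and $\|w\|^2\to\nu^2$. In particular
$|X/\sqrt n-tx|^2=|X|^2/n-t^2\to0$. Dividing the identity
$Y^\top\eta=\sqrt n\,\lambda x$ by $p\sqrt n$ now gives
\[
 \frac{\E^\top\E x}{np}
 =\|\eta\|^2x-t\,\|\beta\|^2\frac X{\sqrt n}
 =\|w\|^2x+o(1)=\nu^2x+o(1).
\]
The matrices $\E^\top\E/p$ are bounded and $\Xf=\sqrt n\,tx+o(1)$,
so $(\E^\top\E/p-\delta^2I)\,\Xf\to0$. The first coordinate says
that, almost surely,
\[
 f_2+\dots+f_n\to0,\qquad\text{where}\quad
 f_k=\Xf_k\,\ip{\epsilon_1}{\epsilon_k}/p .
\]
Adjoin one more independent observation and let
$F=f_2+\dots+f_{n+1}$. By exchangeability, $F-f_k\to0$ almost
surely for each $k=2,\dots,n+1$. Summing over $k$ gives
$(n-1)F\to0$, and therefore $f_2\to0$. Since $c_\infty>0$, we have
$\mathrm P(\Xf_2=0)^n=\mathrm P(\chi_n=0)=0$. So
$\ip{\epsilon_1}{\epsilon_2}/p\to0$ almost surely, and the other
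pairs follow by symmetry.
\end{proof}

\end{document}
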